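# A short proof of the efficiency of subspace-based estimators for elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abeida and Delmas showed that, in noisy linear mixtures with elliptically distributed data, the asymptotically minimum variance (AMV) bound based on the noise projector of the maximum likelihood (ML) scatter estimate equals the stochastic Cramér-Rao bound (CRB) and the semiparametric CRB. This paper gives one short proof for real, circular and non-circular data. The reflection through the signal subspace leaves every nuisance score unchanged and reverses the sign of one off-diagonal block of the data outer product. This block determines both the efficient score and the first-order error of the projector, so the three bounds are multiples of the same inverse Gram matrix. We assume finite Fisher information, a regular parametrization, a Lipschitz condition on the weight that holds for Maronna's and Tyler's weights, and square-root consistency of the scatter estimate. The proof also shows that, among these weights, only the ML weight is efficient, up to rescaling.

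*Keywords:* Subspace-based algorithm; AMV bound; Cramér-Rao bound; Elliptical distributions; *M*-estimators

## 1. Introduction

In direction finding and blind channel identification, the parameter of interest is determined by the column space of a mixing matrix. Subspace-based algorithms estimate it from the noise projector of a scatter estimate. Abeida and Delmas proved that this reduction of the data loses nothing asymptotically, first for Gaussian direction finding [2], and then for general mixtures with real (RES), circular complex (C-CES) and non-circular complex (NC-CES) elliptically symmetric data [1]. Their main theorem [1, Result 3] is that the AMV bound associated with the ML scatter estimate equals the stochastic CRB.

The proof in [1] compares the outcomes of separate computations. The AMV bound comes from the full asymptotic covariance of *M*-estimates [3] and from the Gaussian calculation of [2], which involves the pseudo-inverse of the singular covariance of the projector. The real and non-circular cases need further arguments. The CRB comes from [4], where the nuisance block of a Slepian-Bangs matrix is inverted by the method of [5]. Equality with the semiparametric CRB (SCRB) is obtained by adapting [6]. It has since been deduced in [7] from an explicit projection onto the nuisance tangent space. A survey is given in [8].

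The purpose of this paper is to replace these computations by a parity argument, one second moment and one integration by parts. Neither the full covariance of the *M*-estimate nor the full Fisher matrix is formed, and no Gaussian efficiency theorem is invoked. We recover the main theorem together with the closed-form bound, the inefficiency of Tyler's estimate and the equality with the SCRB, that is, [1, Results 2–5].

Several ingredients are known. Parity is the classical explanation of adaptivity in the symmetric location model [9,10]. The decoupling of eigenvectors from eigenvalues in the elliptical information matrix appears in [11], and a related structure is used for low-rank models in [12]. Writing an efficiency as a squared correlation with the optimal score is standard; see [13] for shape estimation. The contribution here is to apply one reflection to the score and to the estimating equation alike.

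Section 2 describes the model, and Section 3 defines the bounds and lists the assumptions. Section 4 contains the results, whose proofs are completed in the Appendix. Section 5 gives two illustrations and Section 6 concludes.

The following notation is used. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with $d=1$ or $d=2$ respectively. The symbol $^+$ denotes the transpose or conjugate transpose, and "Hermitian" means symmetric when $\mathbb F=\mathbb R$. The Moore-Penrose inverse is $^\#$, and $\partial_i=\partial/\partial\theta_i$. Matrices form a real Euclidean space with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^+Y)$ and norm $\|\cdot\|$.

## 2. Data model and subspace algorithms

### 2.1. A common form for the three distributions

Let $z_1,\dots,z_K\in\mathbb F^n$ be independent, with density

$$
|\Sigma|^{-d/2}g(z^+\Sigma^{-1}z),\qquad \Sigma=S+\sigma^2I,\qquad S=B(\theta)RB^+(\theta). \tag{1}
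$$

The $n\times p$ matrix $B(\theta)$ has rank $p<n$, and its column space determines $\theta\in\mathbb R^L$. The nuisance parameters are $\sigma^2>0$ and the Hermitian positive definite matrix $R$, which is otherwise unconstrained.

For RES or C-CES data $y$ of dimension $N$ with an $N\times P$ mixing matrix $A(\theta)$, take $z=y$ and $B=A$.

For NC-CES data, put $\tilde y=(y^T,y^H)^T$. The density is $|\tilde\Gamma|^{-1/2}g_c(\frac12\tilde y^H\tilde\Gamma^{-1}\tilde y)$, with $\tilde\Gamma=\tilde A\tilde R\tilde A^H+\sigma^2I$. Apply the unitary change of coordinates

$$
z=U_N\tilde y=\sqrt2\begin{pmatrix}\operatorname{Re}y\\ \operatorname{Im}y\end{pmatrix},\qquad U_N=\frac1{\sqrt2}\begin{pmatrix}I&I\\-iI&iI\end{pmatrix}.
$$

This gives (1) with $\mathbb F=\mathbb R$, $n=2N$ and $g(t)\propto g_c(t/2)$, for both structures considered in [1]:

- For rectilinear sources, $\tilde A=(A^T,A^H)^T$ and $\tilde R$ is real. Take $B=U_N\tilde A$ and $R=\tilde R$.
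- For general non-circular sources, $\tilde A=\operatorname{diag}(A,A^*)$ and $\tilde R$ is an extended covariance matrix. Take $B=U_N\tilde AU_P^H$ and $R=U_P\tilde RU_P^H$.

In both cases $B$ is real and $R$ ranges over all real positive definite matrices.

### 2.2. Estimated projector

An *M*-estimate of scatter with weight $u$ solves

$$
\Sigma_K=\frac1K\sum_{k=1}^Ku(z_k^+\Sigma_K^{-1}z_k)\,z_kz_k^+. \tag{2}
$$

The ML weight is $\phi=-(2/d)\,g'/g$, and Tyler's weight is $u(t)=n/t$. Conjugation by $U_N$ turns the non-circular *M*-equation with weight $u_c$ into (2) with $u(t)=u_c(t/2)$. The non-circular case therefore needs no separate proof.

Let $\Pi(\theta)$ be the orthogonal projector onto the orthogonal complement of the columns of $B(\theta)$. Let $\Pi_K$ be the spectral projector of the $n-p$ smallest eigenvalues of $\Sigma_K$. A *subspace algorithm* is an estimate $\hat\theta_K=\operatorname{alg}(\Pi_K)$, where alg is differentiable at $\Pi=\Pi(\theta)$ and

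$$
\operatorname{alg}(\Pi(\omega))=\omega\quad\text{for all }\omega\text{ near }\theta. \tag{3}
$$

## 3. Problem formulation and assumptions

### 3.1. The three bounds

The AMV bound $R_\theta^{\rm AMV}$ is the smallest covariance, in the positive semidefinite order, of the limit law of $\sqrt K(\hat\theta_K-\theta)$ over all subspace algorithms. Its existence is part of Result 2.

The *efficient score* is the residual of the score for $\theta$ after orthogonal projection, in $L^2$, onto the closed span of the nuisance scores [10]. Its inverse covariance is $\operatorname{CRB}(\theta)$ when the nuisance is $(R,\sigma^2)$, and $\operatorname{SCRB}(\theta)$ when $g$ may also vary along regular submodels. Both bounds are normalized to one snapshot.

### 3.2. Assumptions

Put $w=\Sigma^{-1/2}z$ and $q=\|w\|^2$. By (1), $w/\|w\|$ is uniform on the sphere and independent of $q$, whose density is $f(t)\propto t^{dn/2-1}g(t)$.

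**(A1)** $B$ is continuously differentiable, and the matrices $\Pi\,\partial_iB$ are linearly independent over $\mathbb R$.

**(A2)** With probability tending to one, $\Sigma_K$ solves (2). Moreover $\Sigma_K=\sigma_u\Sigma+O_p(K^{-1/2})$, where $\sigma_u>0$ is such that the rescaled weight $v(t)=u(t/\sigma_u)/\sigma_u$ satisfies $\mathrm E[v(q)q]=n$.

**(A3)** $v$ is locally absolutely continuous on $(0,\infty)$ and $\mathrm E[v^2(q)q^2]<\infty$. There are $\varepsilon_0>0$ and a function $M$ with $\mathrm E[M(q)]<\infty$ such that
$$
t\,|v(st)-v(t)|\le M(t)\,|s-1|\qquad(t>0,\ |s-1|\le\varepsilon_0).
$$

**(A4)** $g$ is locally absolutely continuous on $(0,\infty)$ and $\mathrm E[\phi^2(q)q^2]<\infty$.

These assumptions make explicit the regularity on which [1] rests. The rank condition in (A1) is needed for the bounds to be finite, and (A4) says that the Fisher information exists.

The starting point of [1] is the published fact that $\sqrt K(\Sigma_K-\sigma_u\Sigma)$ has a Gaussian limit for Maronna's estimates [3,14,15], and for Tyler's estimate normalized by $\operatorname{Tr}(\Sigma^{-1}\Sigma_K)=n$ [16,17]. Assumption (A2) keeps only the rate.

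For these weights (A3) is automatic. Indeed $v$ is nonnegative and nonincreasing, while $tv(t)$ is nondecreasing and bounded. Hence $v(st)$ lies between $v(t)$ and $v(t)/s$, so $v$ is locally Lipschitz and we may take $M(t)=2tv(t)$ and $\varepsilon_0=1/2$. Assumption (A3) also holds for any power weight with $\mathrm E[v^2(q)q^2]<\infty$. This includes the generalized Gaussian ML weights, and the sample covariance when fourth moments are finite.

## 4. Efficiency of the projector statistic

### 4.1. Reflection and cross blocks

Write $\Pi^\perp=I-\Pi$. The *cross block* of a matrix $Y$ is $Y_\times=\Pi Y\Pi^\perp$, and $\mathcal E$ is the Euclidean space of all cross blocks. Define

$$
C=(ww^+)_\times,\qquad \kappa=n(n+2/d),\qquad m[h]=\mathrm E[h(q)q^2]/\kappa .
$$

The reflection $F=I-2\Pi$ commutes with $\Sigma$. It therefore preserves the density (1), *whatever the values of $R$, $\sigma^2$ and $g$*. Call a function of $z$ *even* if $z\mapsto Fz$ leaves it unchanged, and *odd* if this map reverses its sign. Integrable odd functions have mean zero, so odd and even functions are orthogonal in $L^2$.

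The variable $q$ is even and $C$ is odd. For Hermitian $Y$,

$$
w^+Yw=2\langle Y_\times,C\rangle+w^+(\Pi Y\Pi+\Pi^\perp Y\Pi^\perp)w, \tag{4}
$$

and the last term is even. Only one moment will be needed.

**Lemma 1.** *If $\mathrm E[|h(q)|q^2]<\infty$, then for all $X,Y\in\mathcal E$,*

$$
\mathrm E\big[h(q)\langle X,C\rangle\langle Y,C\rangle\big]=\frac{m[h]}d\,\langle X,Y\rangle. \tag{5}
$$

*Proof.* By polarization we may take $X=Y$. Since $C/q$ depends only on $w/\|w\|$, the left side is $m[h]$ times a number that depends on neither $h$ nor $g$. To find this number, take $h=1$ and $w$ standard Gaussian, so that $\mathrm E[q^2]=\kappa$ and $m[1]=1$. We have $\langle X,C\rangle=\operatorname{Re}[(\Pi w)^+X(\Pi^\perp w)]$, where $\Pi w$ and $\Pi^\perp w$ are now independent. Conditioning on $\Pi^\perp w$ gives the second moment $\mathrm E\|Xw\|^2/d=\|X\|^2/d$. ∎

### 4.2. Asymptotic behavior of the projector

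The eigenvalue $\sigma^2$ of $\Sigma$ is separated from the others, so the noise projector is a smooth function of the scatter matrix near $\Sigma$ [18, Ch. II]. Let $\dot\Pi$ be its derivative in the direction $\dot\Sigma=\Sigma^{1/2}Y\Sigma^{1/2}$.

Differentiating $\Pi^2=\Pi$ shows that the diagonal blocks of $\dot\Pi$ vanish. Differentiating $\Pi\Sigma=\Sigma\Pi$ and taking the cross block gives $\dot\Pi_\times S=-\dot\Sigma_\times=-\sigma Y_\times\Sigma^{1/2}$. Thus, with the Hermitian matrix $W=\sigma^{-1}S\Sigma^{-1/2}$,

$$
\dot\Pi=\Lambda(Y_\times),\qquad \Lambda(X)\stackrel{\rm def}=-XW^\#-W^\#X^+. \tag{6}
$$

The map $\Lambda$ is injective on $\mathcal E$, because $\Lambda(X)W=-X$. Applying (6) to $\partial_i\Sigma=\partial_iB\,RB^++BR\,\partial_iB^+$ gives

$$
\partial_i\Pi=\Lambda(G_i),\qquad G_i\stackrel{\rm def}=\sigma^{-1}\Pi\,\partial_iB\,RB^+\Sigma^{-1/2}\in\mathcal E. \tag{7}
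$$

By (6), only the cross block of the estimation error matters. Write $\Sigma_K=\sigma_u\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$, so that $\Delta=O_p(K^{-1/2})$. The cross block of (2) reads

$$
\Delta_\times=\frac1K\sum_{k=1}^Kv\big(w_k^+(I+\Delta)^{-1}w_k\big)\,C_k. \tag{8}
$$

The derivative of a summand at $\Delta=0$ in a fixed direction $Y$ is $-v'(q)(w^+Yw)C$. By (4), parity and (5), its mean is $-(2/d)\,m[v']\,Y_\times$. The diagonal blocks of $\Delta$ therefore drop out:

$$
c\,\Delta_\times=\frac1K\sum_{k=1}^Kv(q_k)C_k+o_p(K^{-1/2}),\qquad c\stackrel{\rm def}=1+\frac2d\,m[v']. \tag{9}
$$

The remainder is bounded in the Appendix, which completes the proof of the following result.

**Result 1.** *Under (A2) and (A3), $c\ne0$ and*
$$
\Pi_K-\Pi=\Lambda(\Delta_\times)+o_p(K^{-1/2}).
$$
*The sequence $\sqrt K\Delta_\times$ converges in law to a centered Gaussian element of $\mathcal E$ whose covariance is $\vartheta/d$ times the identity, where $\vartheta\stackrel{\rm def}=m[v^2]/c^2$.*

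### 4.3. The AMV bound

By (7) and Result 1, estimating $\theta$ from $\Pi_K$ is, to first order, linear regression in white noise with regressors $G_1,\dots,G_L$. Their Gram matrix is

$$
J_{ij}=\langle G_i,G_j\rangle=\sigma^{-2}\operatorname{Re}\operatorname{Tr}(\partial_iB^+\,\Pi\,\partial_jB\,H),\qquad H\stackrel{\rm def}=RB^+\Sigma^{-1}BR. \tag{10}
$$

It is invertible by (A1), since $RB^+\Sigma^{-1/2}$ has full row rank. The Gauss-Markov argument, written out in the Appendix, gives the bound.

**Result 2.** *Under (A1)–(A3), the asymptotic covariance of every subspace algorithm is at least*

$$
R_\theta^{\rm AMV}=\frac\vartheta d\,J^{-1}, \tag{11}
$$

*and some subspace algorithm attains this value.*

### 4.4. Efficiency

The nuisance scores are all even, and the even part of the score for $\theta$ is itself a score for $R$. The efficient score is thus the odd part. The details, and the proof of the main result that follows, are in the Appendix.

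**Result 3.** *Under (A1) and (A4), the efficient score for $\theta_i$ is $d\,\phi(q)\langle G_i,C\rangle$, whether or not $g$ is known. With $\xi\stackrel{\rm def}=m[\phi^2]$,*

$$
\operatorname{CRB}(\theta)=\operatorname{SCRB}(\theta)=\frac1{d\,\xi}\,J^{-1}. \tag{12}
$$

It remains to compare two scalars.

**Result 4.** *Under (A1)–(A4), $\mathrm E[\phi(q)q]=n$ and*

$$
R_\theta^{\rm AMV}=\vartheta\xi\,\operatorname{CRB}(\theta),\qquad \vartheta\xi=\frac{m[v^2]\,m[\phi^2]}{m[v\phi]^2}\ge1, \tag{13}
$$

*with equality if and only if $v(q)=\phi(q)$ almost surely. In particular, for RES, C-CES and NC-CES data, the ML estimate ($u=\phi$, $\sigma_u=1$) gives*

$$
R_{\theta,\rm ML}^{\rm AMV}=\operatorname{CRB}(\theta)=\operatorname{SCRB}(\theta). \tag{14}
$$

*For Tyler's estimate, $\vartheta=1+2/(dn)$ and the inequality in (13) is strict.*

Tyler's factor is thus $(N+2)/N$ for real data, and $(N+1)/N$ for both kinds of complex data.

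## 5. Illustrations

This section is not needed for the proofs of Results 1–4.

### 5.1. The bounds in their usual form

In [1] the AMV bound is written $(\mathcal S^+R_\pi^\#\mathcal S)^{-1}$, where $\mathcal S$ is the Jacobian of $\operatorname{vec}\Pi(\theta)$ and $R_\pi$ is the asymptotic covariance of $\operatorname{vec}\Pi_K$. To see that this equals (11), fix an orthonormal basis $(E_a)$ of $\mathcal E$. Let $V$ have columns $\operatorname{vec}\Lambda(E_a)$, and let the columns of $G$ be the coordinates of the $G_i$. Then $R_\pi=(\vartheta/d)VV^+$ and $\mathcal S=VG$. The matrix $V^+V$ is real and positive definite, so $V^+(VV^+)^\#V=I$ and $\mathcal S^+R_\pi^\#\mathcal S=(d/\vartheta)J$.

Our $\vartheta$ and $\xi$ are $\vartheta_1/\sigma_u^2$ and $\xi_2$ in [1]. With $a=\operatorname{vec}B$ and $\beta=2/d$, Eqs. (10) and (11) become

$$
R_\theta^{\rm AMV}=\vartheta\beta\,\frac{\sigma^2}2\left[\operatorname{Re}\left(\frac{\partial a^+}{\partial\theta}(H^T\otimes\Pi)\frac{\partial a}{\partial\theta}\right)\right]^{-1}. \tag{15}
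$$

For non-circular data, unitary invariance allows (10) to be evaluated with $\tilde A,\tilde R,\tilde\Gamma$ in place of $B,R,\Sigma$. When $\tilde A=\operatorname{diag}(A,A^*)$, the trace splits into two conjugate terms. Then (15) holds with $\beta=1$, $a=\operatorname{vec}A$, and the upper left blocks of the extended $H$ and $\Pi$.

These are the formulas [1, Eq. (42)], up to two normalizations that do not affect (14). First, $\vartheta_1$ must be read there as $\vartheta_1/\sigma_u^2$, in agreement with [1, Eq. (31)]. Second, the rectilinear case with $a=\operatorname{vec}\tilde A$ requires $\beta=2$.

The second point can be checked on Gaussian data with $N=P=1$, $A=e^{i\theta}$ and $R=r$. The axes of $\Sigma$ rotate by the angle $\theta$, and its eigenvalues are $2r+\sigma^2$ and $\sigma^2$. The Fisher information is therefore $4r^2/[\sigma^2(2r+\sigma^2)]$, while the bracket in (15) equals $4r^2/(2r+\sigma^2)$.

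### 5.2. Attaining the bound with estimated weights

Let $b_K$ be real symmetric bilinear forms converging in probability to a form $b$ such that $b(\Lambda X,\Lambda Y)=\langle X,Y\rangle$ on $\mathcal E$. Let $\hat\theta_K$ be a consistent sequence of stationary points of
$$
\omega\mapsto b_K\big(\Pi_K-\Pi(\omega),\,\Pi_K-\Pi(\omega)\big).
$$
Under (A1)–(A3), Eq. (7) and Result 1 turn the stationarity equations into
$$
(J+o_p(1))(\hat\theta_K-\theta)=\big(\langle G_i,\Delta_\times\rangle\big)_{i=1}^L+o_p(K^{-1/2}).
$$
Hence $\hat\theta_K$ attains (11). This covers the estimator [1, Eq. (18)], whose weight $R_\pi^\#$ defines such a form up to a positive factor.

A simpler choice is $b_K(Z,Z)=\|ZW_K\|^2$, with
$$
W_K=\hat\sigma^{-1}(I-\Pi_K)(\Sigma_K-\hat\sigma^2I)\Sigma_K^{-1/2},\qquad \hat\sigma^2=\frac{\operatorname{Tr}(\Pi_K\Sigma_K)}{n-p}.
$$
Here $W_K\to W$ in probability. If $(\lambda_j,e_j)$ are the $p$ leading eigenpairs of $\Sigma_K$, the criterion is proportional to
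$$
\sum_{j=1}^p\frac{(\lambda_j-\hat\sigma^2)^2}{\lambda_j}\,\|\Pi(\omega)e_j\|^2 .
$$
This is the weighted subspace fitting criterion of [19,20]. Under (A1)–(A4), its consistent minimizers are therefore efficient when $\Sigma_K$ is the ML estimate.

## 6. Conclusion

The efficient score and the first-order error of the noise projector both depend on the data through the cross block $C$, weighted by $\phi(q)$ and by $v(q)$ respectively. Under (A1)–(A4), the efficiency of the best subspace algorithm is the squared cosine in $L^2$ between $q\phi(q)$ and $qv(q)$. The theorem of Abeida and Delmas is the case where the two weights coincide. As in [1], the resulting efficient estimator requires knowledge of $g$, although the bound is the same when $g$ is unknown.

## Appendix A

**Proof of Eq. (9) and Result 1.** Since $q$ has a density, $v'(q)$ exists almost surely, and (A3) gives $q^2|v'(q)|\le M(q)$. With $Y$ Hermitian, set

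$$
\rho_\varepsilon(w)=\sup_{0<\|Y\|\le\varepsilon}\frac{\big|v(w^+(I+Y)^{-1}w)-v(q)+v'(q)\,w^+Yw\big|\;\|C\|}{\|Y\|}.
$$

Then $\rho_\varepsilon\to0$ almost surely as $\varepsilon\to0$. For $\|Y\|\le1/2$ we have $w^+(I+Y)^{-1}w=sq$ with $|s-1|\le2\|Y\|$. Since $\|C\|\le q$, it follows that $\rho_\varepsilon\le3M(q)$ for small $\varepsilon$. By dominated convergence, $\mathrm E[\rho_\varepsilon]\to0$.

For each $\varepsilon$, the event $\|\Delta\|\le\varepsilon$ has probability tending to one. On this event, the error made by linearizing (8) is at most $\|\Delta\|K^{-1}\sum_k\rho_\varepsilon(w_k)$. By Markov's inequality and (A2), this error is $o_p(K^{-1/2})$.

By the law of large numbers, the average of the linear maps $Y\mapsto v'(q_k)(w_k^+Yw_k)C_k$ converges to their mean. Replacing it by that mean costs another $o_p(K^{-1/2})$. This proves (9).

The variable $v(q)C$ is odd, hence centered. By (5), its covariance is $m[v^2]/d$ times the identity, and $m[v^2]>0$ because $\mathrm E[v(q)q]=n$. So $\sqrt K$ times the right side of (9) has a nondegenerate Gaussian limit. This forces $c\ne0$ and gives the limit law of $\sqrt K\Delta_\times$. Finally, $\Pi_K$ is also the noise projector of $\Sigma_K/\sigma_u$, so (6) gives its expansion. ∎

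**Proof of Result 2.** The differential of alg, composed with $\Lambda$, has the form $X\mapsto(\langle D_i,X\rangle)_{i=1}^L$ with $D_i\in\mathcal E$. By Result 1, the asymptotic covariance of the algorithm is $\vartheta/d$ times the Gram matrix of the $D_i$.

Differentiating (3) and using (7) gives $\langle D_i,G_j\rangle=\delta_{ij}$. Hence
$$
D_i=\sum_j(J^{-1})_{ij}G_j+N_i,
$$
where each $N_i$ is orthogonal to all the $G_j$. The Gram matrix of the $D_i$ is therefore $J^{-1}+(\langle N_i,N_j\rangle)_{i,j}\ge J^{-1}$.

For attainment, define $\operatorname{alg}(Z)$, for $Z$ near $\Pi$, as the solution $\omega$ near $\theta$ of
$$
\langle G_i,(Z-\Pi(\omega))W\rangle=0,\qquad i=1,\dots,L.
$$
Because $\Lambda(X)W=-X$, the Jacobian in $\omega$ at $(\Pi,\theta)$ is $J$. The implicit function theorem gives a differentiable map that satisfies (3) and has $D_i=\sum_j(J^{-1})_{ij}G_j$. ∎

**Proof of Result 3.** By (1), the score in the direction $\dot\Sigma=\Sigma^{1/2}Y\Sigma^{1/2}$ is
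$$
\frac d2\big[\phi(q)\,w^+Yw-\operatorname{Tr}Y\big].
$$
Write $\partial_iB=\Pi\,\partial_iB+BT_i$, with $T_i=B^\#\partial_iB$. Then
$$
\partial_i\Sigma=\Sigma^{1/2}(G_i+G_i^+)\Sigma^{1/2}+B(T_iR+RT_i^+)B^+ .
$$
Since $\operatorname{Tr}G_i=0$, Eq. (4) shows that the first term has the odd score $\ell_i=d\,\phi(q)\langle G_i,C\rangle$. The second term is a variation of $R$, so its score is a nuisance score.

Every nuisance score is even, because varying $R$, $\sigma^2$ or $g$ keeps the density invariant under $F$. Thus $\ell_i$ is orthogonal to all nuisance scores, and it differs from the score for $\theta_i$ by a score for $R$. It is therefore the efficient score in both models.

By (5), $\mathrm E[\ell_i\ell_j]=d\,\xi J_{ij}$. Here $\xi>0$, since $g$ cannot be constant. This gives (12). ∎

**Proof of Result 4.** Let $v$ be any weight that satisfies (A3) and $\mathrm E[v(q)q]=n$. The function $\eta(t)=t^2v(t)f(t)$ is locally absolutely continuous, and almost everywhere
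$$
\eta'=\Big[t^2v'+\Big(1+\frac{dn}2\Big)tv-\frac d2\,t^2v\phi\Big]f .
$$
Each term is integrable by (A3), (A4) and the Cauchy-Schwarz inequality, so $\eta$ has limits at $0$ and $\infty$. Both limits vanish, because $\eta(t)/t$ is integrable. Therefore
$$
0=\int_0^\infty\eta'=\frac{d\kappa}2\big(c-m[v\phi]\big),\qquad\text{that is,}\qquad c=m[v\phi]. \tag{16}
$$

For $v(t)=n/t$, the definition of $c$ gives $c=n^2/\kappa$, and (16) becomes $\mathrm E[\phi(q)q]=n$.

For general $v$, Eqs. (11), (12) and (16) give the identities in (13), and the inequality is Cauchy-Schwarz. Equality holds exactly when $qv(q)$ and $q\phi(q)$ are almost surely proportional. Both have mean $n$, so they are then equal. Taking $v=\phi$ gives (14).

For Tyler's weight, $m[v^2]=c=n^2/\kappa$, so $\vartheta=\kappa/n^2=1+2/(dn)$. Equality in (13) would give $(tf)'=\frac d2(n-t\phi)f=0$ almost everywhere. Then $f$ would be proportional to $1/t$ on $(0,\infty)$, which is impossible for a probability density. ∎
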